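# Two Points Suffice: Attainable Risk Functions and the Exact Price of Super-efficiency in Non-regular Models

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study which risk functions are attainable in finite-dimensional models that need be neither regular nor convex. Under moment conditions on the likelihood ratios, we prove a converse to the constrained risk inequality. If a function $r$ is attainable on each two-point submodel from $n$ observations, then maximum likelihood penalised by a multiple of $\log r$ has risk at most $Cr$ everywhere from $(1+\epsilon)n$ observations. The constant does not depend on $n$, on $r$ or on the quantity being estimated. Finite doubling dimension is necessary as well as sufficient for this principle. We then characterise the attainable pointwise rates, and find the least maximal risk compatible with each, including its constant. In semialgebraic models, the pointwise rate $n^{-1/2}$ is always attainable, and it either preserves the minimax rate or replaces $n$ in it by $n/\log n$. Normal mixtures are of the first kind and segmented polynomial regression is of the second.

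*Key words:* change-point; constrained risk inequality; minimax rate; penalised likelihood; pointwise rate; super-efficiency

## 1. INTRODUCTION

A minimax rate summarises a risk function by its largest value, whereas a pointwise rate follows it at one parameter value at a time. In non-regular models the two summaries can disagree everywhere. Chen (2021) showed that the break-point of a segmented linear regression has minimax rate $n^{-1/3}$, and yet can be estimated at the rate $n^{-1/2}$ or better at every fixed parameter value. The maximal risk of the estimator constructed there is worse than $n^{-\gamma}$ for every $\gamma>1/6$. Heinrich & Kahn (2018) found a similar gap for mixtures with $k$ components, where the two rates are $n^{-1/(4k-2)}$ and $n^{-1/2}$. The theory of Le Cam (1953) and Hájek (1972) does not explain why the same pointwise rate arises in both problems, or how much uniform accuracy must be given up for it.

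Mathematically, these are instances of one question. Let $R_n(\theta,T)$ be the risk of an estimator $T$ based on $n$ observations. Given a function $r$ on the parameter space $\Theta$, is there an estimator with

$$R_n(\theta,T)\le r(\theta)\quad\text{for every }\theta\in\Theta\,?\tag{1}$$

Constant $r$ gives the minimax problem, while adaptation and super-efficiency concern functions that are much smaller in some places than in others. An obvious necessary condition is that (1) can be solved on every two-point subset of $\Theta$. This condition is the source of Le Cam's two-point bound, and of the constrained risk inequalities of Brown & Low (1996) and Duchi & Ruan (2018).

Our main result is that the condition is also sufficient, up to a constant factor in the risk and a factor $1+\epsilon$ in the sample size. This holds for every $r$ and every estimand with values in a metric space, provided that the model has finite doubling dimension. It fails whenever that dimension is infinite, and the factor $1+\epsilon$ cannot be removed.

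The estimator behind this result also determines the price of super-efficiency. Suppose that the minimax rate is $n^{-\gamma}$ and that a faster pointwise rate $n^{-a}$ is required. We give a necessary and sufficient condition for this to be possible, and show that

$$\inf_{(T_n)}\ \limsup_{n\to\infty}\ \Big(\frac{n}{\log n}\Big)^{\gamma}\sup_{\theta\in\Theta}R_n(\theta,T_n)=(a-\gamma)^\gamma H,$$

where the infimum is over the sequences meeting the requirement. Here $H$ is the largest pointwise Hölder constant of the estimand with respect to the Kullback–Leibler divergence. It can vanish, and super-efficiency can then come with no loss in the minimax rate.

Two-point bounds are known to be attainable in several other senses. For the maximal risk, see Le Cam (1973) and Birgé (1983) under dimension conditions, and Donoho & Liu (1991) and Juditsky & Nemirovski (2009) for linear functionals on convex classes. Yang & Wu (2026) obtain exact minimax constants in certain singular models. Among results for non-constant $r$, the closest to ours is that of Cai & Low (2005), who characterise adaptation for linear functionals over collections of convex classes in Gaussian noise. A logarithmic price for adaptation goes back to Lepski (1990), with exact constants in Lepski & Spokoiny (1997). Yang (2005) and Leeb & Pötscher (2008) discuss the corresponding conflict in model selection. In composite testing, Hoeffding (1965), Levitan & Merhav (2002) and Feder & Merhav (2002) study error exponents that vary with the parameter. The last of these divides the likelihood by a target error probability, which is the idea behind our penalty. To our knowledge, no converse has been available for arbitrary risk functions and estimands.

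Section 2 sets out the conditions. Section 3 describes the attainable risk functions, and Section 4 treats super-efficiency. Segmented regression and mixtures are worked out in Section 5, and Section 6 comments on the scope of the results. The appendix contains the proofs.

## 2. MODEL SETUP: FINITE-DIMENSIONAL MODELS WITHOUT DIFFERENTIABILITY

For each $n\ge1$, let $\{P^n_\theta:\theta\in\Theta\}$ be mutually absolutely continuous distributions for a sample of size $n$, with log-likelihood $\ell_n$. Independence is not assumed. The estimand $\tau_\theta$ takes values in a metric space, and we write

$$L(\theta,\theta')=\operatorname{dist}(\tau_\theta,\tau_{\theta'}),\qquad R_n(\theta,T)=E_\theta\operatorname{dist}(T,\tau_\theta).$$

If $\widehat\theta$ takes values in $\Theta$, then $R_n(\theta,\widehat\theta)$ denotes the risk of $\tau_{\widehat\theta}$. For a pair $(\theta,\theta')$, let

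$$\Lambda_n=\Lambda_n(\theta,\theta')=\ell_n(\theta')-\ell_n(\theta),\qquad \psi_n(s)=\log E_\theta\exp(s\Lambda_n).$$

Statistical separation is measured by a bounded pseudometric $d=d(\theta,\theta')$ on $\Theta$.

CONDITION 1. *There is a constant $K\ge1$ such that every pair has a convex function $\psi\in C^2[0,1]$ satisfying, for all $n$ and all $s\in[0,1]$,*

$$|\psi_n(s)-n\psi(s)|\le K,\qquad \psi_n''(s)\le K(1+nd^2),\qquad \psi''(s)\le Kd^2,\qquad -\psi(1/2)\ge d^2/K.$$

CONDITION 2. *For every $p>1$ there is $K_p\ge1$ such that $\psi_n(p)\le K_p$ whenever $nd^2\le1/K_p$.*

CONDITION 3. *The doubling dimension is finite: there is $K_0$ such that every $d$-ball can be covered by $K_0$ balls of half its radius.*

For independent and identically distributed observations, $\psi_n=n\psi$, and the first two conditions ask that the usual divergences be comparable to $d^2$. They hold, with $d$ the Hellinger distance, if the likelihood ratios are uniformly bounded. All three conditions hold for any submodel of a minimal exponential family, however singular, whose natural parameters stay in a compact subset of the interior of the natural parameter space. There $d$ is the Euclidean distance between natural parameters. The additive constants in Condition 1 accommodate fixed designs.

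The Kullback–Leibler divergence per observation is $D=D(\theta\|\theta')=-\psi'(0)$. Since $\psi(0)=\psi(1)=0$, convexity and Taylor's theorem give, for $s\in[0,1]$,

$$\psi(s)\le0,\qquad -sD\le\psi(s)\le-sD+Kd^2s^2/2,\qquad 2d^2/K\le D\le Kd^2/2.\tag{2}$$

## 3. ATTAINABLE RISK FUNCTIONS

Throughout, $r$ is a real function on $\Theta$ with $\inf r>0$; the value of the infimum enters none of our bounds. We call $r$ *pairwise attainable from $n$ observations* if, for every $\theta,\theta'\in\Theta$, there is an estimator $T$ with

$$R_n(\theta,T)\le r(\theta),\qquad R_n(\theta',T)\le r(\theta').$$

The estimator may depend on the pair.

We now define a single estimator for the whole model. Fix a sample size $N$ and a number $\lambda\in(1,3/2]$, and put $p=2\lambda/(\lambda-1)$. Take a maximal subset of $\Theta$ whose points are more than $(4K_pN)^{-1/2}$ apart. It is finite by Condition 3. Assigning each $\theta$ to a nearest of these points partitions $\Theta$ into cells. From each cell, choose one point at which $r$ is at most twice its infimum over the cell, and call the resulting grid $\mathcal G$. With ties broken in a fixed order, let

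$$\widehat\theta\in\operatorname*{argmax}_{v\in\mathcal G}\ \{\ell_N(v)-\lambda\log r(v)\}.\tag{3}$$

THEOREM 1. *Assume Conditions 1–3 and let $\epsilon\in(0,1]$. There is a constant $C$, depending only on $\epsilon$ and the constants in those conditions, with the following property. For every estimand, every $n$, every $r$ that is pairwise attainable from $n$ observations and every $N\ge(1+\epsilon)n$, the estimator (3) with $\lambda=1+\epsilon/2$ satisfies*

$$R_N(\theta,\widehat\theta)\le C\,r(\theta)\quad\text{for every }\theta\in\Theta.$$

Any upper bound on the risk of an estimator is pairwise attainable. Penalised likelihood estimators therefore form a complete class in the following sense.

COROLLARY 1. *In the setting of Theorem 1, let $T$ be any estimator with finite risk based on $n$ observations, and let $\eta>0$. Then some estimator of the form (3) satisfies $R_N(\theta,\widehat\theta)\le C\{R_n(\theta,T)+\eta\}$ for every $\theta\in\Theta$.*

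Pairwise attainability is usually easy to check. For example, suppose that the data form a normal vector with mean $\mu_\theta$ and covariance $\sigma^2I$. By the Neyman–Pearson lemma, it suffices that

$$\Big\{2\log\frac{L(\theta,\theta')}{r(\theta)}\Big\}^{1/2}+\Big\{2\log\frac{L(\theta,\theta')}{r(\theta')}\Big\}^{1/2}\le\frac{\|\mu_\theta-\mu_{\theta'}\|}{\sigma}$$

whenever $L(\theta,\theta')>\max\{r(\theta),r(\theta')\}$. The same condition is necessary once the right-hand side is multiplied by $1+\epsilon$ and $r$ by a constant depending on $\epsilon$.

The penalty has a simple explanation. On two points, the test that minimises $R_n(\theta,T)/r(\theta)+R_n(\theta',T)/r(\theta')$ selects the point at which $\ell_n-\log r$ is larger. Hence the optimal tests for all pairs come from one ranking of $\Theta$, and it remains only to add up their errors. The additional $\epsilon n$ observations multiply each error bound by a factor of order $\exp(-cNd^2)$, even when $r(\theta)$ and $r(\theta')$ have very different sizes. Condition 3 makes these factors summable.

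Neither Condition 3 nor the additional observations can be dispensed with.

THEOREM 2. *Suppose that Condition 1 holds and Condition 3 fails. For every integer $M\ge1$, there exist $n$, an estimand with values in $\{0,1\}$ and a function $r$ that is pairwise attainable from $n$ observations, such that no estimator satisfies $R_{Mn}(\theta,T)\le Mr(\theta)$ for every $\theta\in\Theta$.*

PROPOSITION 1. *Let the observations be independent $N_2(\theta,I)$ vectors, with $\tau_\theta=\|\theta\|\in\{0,1\}$. The constant function $r=\Phi(-n^{1/2}/2)$ is pairwise attainable from $n$ observations, but the minimax risk from $n$ observations is at least $cn^{1/4}r$ for some $c>0$ and all large $n$.*

## 4. THE PRICE OF SUPER-EFFICIENCY

Suppose that, for some $\gamma>0$ and $C<\infty$,

$$L(\theta,\theta')\le C\,d(\theta,\theta')^{2\gamma}\quad\text{for all }\theta,\theta'\in\Theta.\tag{4}$$

Under Conditions 1–3, this is equivalent to the minimax risk being $O(n^{-\gamma})$; see Lemma 5 in the appendix. Fix $a>\gamma$ and a non-empty set $\Theta_0\subset\Theta$, which may be all of $\Theta$. Let $\mathcal S_a$ be the class of estimator sequences $(T_n)$ such that

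$$\limsup_{n\to\infty}n^aR_n(\theta,T_n)<\infty\quad\text{for every }\theta\in\Theta_0.$$

For $\beta\in[0,\gamma]$, we measure their best uniform performance by

$$V_\beta=\inf_{(T_n)\in\mathcal S_a}\ \limsup_{n\to\infty}\ \frac{n^\gamma}{(\log n)^\beta}\sup_{\theta\in\Theta}R_n(\theta,T_n).$$

The relevant modulus of continuity keeps one of its two points fixed:

$$\omega_\theta(t)=\sup\{L(\theta',\theta):\theta'\in\Theta,\ D(\theta'\|\theta)\le t\},\qquad H_\beta=\sup_{\theta\in\Theta_0}\ \limsup_{t\to0+}\ \frac{\omega_\theta(t)}{t^\gamma\{\log(1/t)\}^{\beta-\gamma}}.$$

By (2) and (4), $H_\gamma$ is finite.

THEOREM 3. *Assume Conditions 1–3 and (4).*

(i) *The class $\mathcal S_a$ is non-empty if and only if $\Theta_0$ is covered by countably many sets $S_j\subset\Theta$ such that $L\le C_jd^{2a}$ on $S_j\times S_j$, for some finite constants $C_j$.*

(ii) *In that case,*

$$V_\beta=(a-\gamma)^\gamma H_\beta\qquad(0<\beta\le\gamma).$$

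*Moreover, $\mathcal S_a$ contains a sequence with maximal risk $O(n^{-\gamma})$ if and only if $H_0<\infty$.*

For Hodges' problem, take $N(\theta,1)$ observations, $\tau_\theta=\theta\in[-1,1]$ and $\Theta_0=\{0\}$. Then $\gamma=1/2$ and $V_{1/2}=(2a-1)^{1/2}$. In general, the minimax rate is governed by the hardest pairs of parameter values, both of which may move with $n$. The price of super-efficiency is governed by the hardest pairs in which one member stays fixed.

The covering condition turns out to be automatic for $a=1/2$ in a large class of models. A set is semialgebraic if it is a finite union of sets defined by finitely many polynomial equations and inequalities, and a function is semialgebraic if its graph is.

THEOREM 4. *Assume Conditions 1–3. Let $\Theta$ be a compact semialgebraic subset of a Euclidean space, and let $d$ and $L$ be continuous and semialgebraic. Suppose that $L(\theta,\theta')\le C\|\theta-\theta'\|$, and that $L=0$ whenever $d=0$. Then the minimax risk is either $O(n^{-1/2})$ or of exact order $n^{-\gamma}$ for a rational $\gamma\in(0,1/2)$.*

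*In the latter case, there are estimators with risk $O(n^{-1/2})$ at every $\theta\in\Theta$. With $a=1/2$ and $\Theta_0=\Theta$, exactly one of the following holds:*

(a) *$H_\gamma=0$, and one of these estimators also has maximal risk $O(n^{-\gamma})$;*

(b) *$H_\gamma>0$, and their best maximal risk is of order $(\log n/n)^\gamma$, with $V_\gamma=(1/2-\gamma)^\gamma H_\gamma$.*

Thus the gap observed by Chen (2021) and Heinrich & Kahn (2018) occurs in every such model whose minimax rate is slower than $n^{-1/2}$.

## 5. TWO EXAMPLES

Consider first segmented polynomial regression,

$$Y_{ni}=f_\theta\{i/(n+1)\}+\sigma\varepsilon_{ni}\qquad(i=1,\dots,n),$$

with independent standard normal errors and known $\sigma>0$. Fix integers $k,m\ge1$ and constants $0<\delta<1/(k+1)$ and $M\ge\delta$. The parameter consists of break-points $0=\tau_0<\tau_1<\dots<\tau_k<\tau_{k+1}=1$, at least $\delta$ apart, and polynomials $q_0,\dots,q_k$ of degree at most $m$ with $\sup_{[0,1]}|q_j|\le M$. We set $f_\theta=q_j$ on $(\tau_j,\tau_{j+1}]$. Writing

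$$g_j(x)=q_j(x)-q_{j-1}(x)=\sum_{l=0}^mc_{jl}(x-\tau_j)^l,$$

we require $\max_l|c_{jl}|\ge\delta$ for each $j$. A break may therefore be a jump, a kink or a change in a higher derivative, and its type is unknown. The loss is $L=\max_j|\tau_j-\tau_j'|$. The case $k=m=1$ is the model of Chen (2021) with bounded coefficients.

COROLLARY 2. *This model falls under Theorem 4(b), with $\gamma=1/(2m+1)$ and*

$$V_\gamma=\{(2m-1)\sigma^2/\delta^2\}^{1/(2m+1)}.$$

For comparison, Yu et al. (2022) locate a break of fixed size in the $l$th derivative at the rate $(\log n/n)^{1/(2l+1)}$, in a framework that also lets $k$ grow. They remark that $n^{-1/2}$ becomes available when the smoothness at each break is known. For fixed $k$, Corollary 2 gives that pointwise rate without such knowledge and identifies its cost.

Consider next independent observations from $\int N(\mu,1)\,dG(\mu)$, where $G$ has at most $k\ge2$ atoms, all in $[-M,M]$. Let $L$ be the Wasserstein distance $W_1$ between mixing distributions. The minimax risk is of order $n^{-1/(4k-2)}$ (Heinrich & Kahn, 2018; Wu & Yang, 2020).

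COROLLARY 3. *This model falls under Theorem 4(a). A single estimator has maximal risk $O(n^{-1/(4k-2)})$ and risk $O(n^{-1/2})$ at every fixed $G$.*

Heinrich & Kahn (2018) obtain these two rates with separate estimators. The contrast with segmented regression comes from the hardest pairs. For mixtures, they consist of two distributions that both vary with $n$. In segmented regression, a fixed function with a smooth break already belongs to a hardest pair at every sample size.

## 6. DISCUSSION

Chen (2021) cautioned against describing the difficulty of a non-regular problem by one global rate. Theorem 1 offers a replacement: the whole set of attainable risk functions, which can be read off from two-point tests. A modeller who wants greater accuracy on part of the parameter space can express this through $r$, check it pair by pair, and use (3). The same proof applies when the loss is a fixed positive power of the distance.

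The penalty in (3) does not count parameters. In Theorem 3, the favoured points receive a log-likelihood bonus slightly above $(a-\gamma)\log n$, which depends only on the two rates being reconciled.

There are three limitations. The constant in Theorem 1 grows with the dimension, as Theorem 2 shows it must. Our conditions exclude models whose support moves with the parameter. Finally, the estimators are designed to establish attainability: the grid can be large, and Theorem 3 uses a covering of the parameter space that may be hard to compute.

## APPENDIX: PROOFS

We use $C,c>0$ for generic constants. They may depend on the constants in the assumptions and on $\epsilon$, $\eta$ and $\lambda$. They do not depend on the sample size, on $r$ or, unless indicated, on the parameter values.

### Ancillary Lemmas

In Lemmas 1–3, Condition 1 holds, a pair $(\theta,\theta')$ is fixed and $\rho^2=nd^2$. These are versions of Stein's lemma, the tilting bound of Shannon et al. (1967) and Chernoff's bound. Lemmas 4 and 5 follow the discretisation method of Le Cam (1973) and Birgé (1983).

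LEMMA 1. *Let $\eta\in(0,1)$. If $P^n_\theta(E)\ge\eta$, then $P^n_{\theta'}(E)\ge\exp\{-nD-C(1+\rho)\}$. Consequently, if $\rho\le1$, every estimator satisfies*

$$R_n(\theta,T)+R_n(\theta',T)\ge cL(\theta,\theta').\tag{5}$$

*Proof.* For $s\in(0,1]$, Taylor's theorem, Condition 1 and (2) give

$$-\psi_n'(0)\le-\psi_n(s)/s+K(1+\rho^2)s/2\le nD+K/s+K(1+\rho^2)s/2.$$

Taking $s=1/(1+\rho)$, we obtain

$$0\le-E_\theta\Lambda_n\le nD+C(1+\rho),\qquad \operatorname{var}_\theta\Lambda_n\le K(1+\rho^2).\tag{6}$$

By Chebyshev's inequality, $\Lambda_n\ge-nD-C(1+\rho)$ with $P^n_\theta$-probability at least $1-\eta/2$. The first claim follows from $P^n_{\theta'}(E)=E_\theta(e^{\Lambda_n}\mathbf 1_E)$.

For the second, take $E=\{\operatorname{dist}(T,\tau_\theta)<L/2\}$. If $P_\theta^n(E)<1/2$, then $R_n(\theta,T)\ge L/4$. Otherwise $P^n_{\theta'}(E)\ge c$, so $R_n(\theta',T)\ge cL/2$. □

LEMMA 2. *If $P^n_\theta(E)\le e^{-A}/4$ and $P^n_{\theta'}(E^c)\le e^{-B}/4$ for real $A$ and $B$, then*

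$$\max_{0\le s\le1}\{s(A-B)-n\psi(s)\}\ge A-C(1+\rho).$$

*Proof.* Let $s$ maximise $s(A-B)-\psi_n(s)$ over $[0,1]$, and let $J$ be the maximum. The first-order conditions are

$$s\psi_n'(s)\le s(A-B),\qquad(1-s)\psi_n'(s)\ge(1-s)(A-B).$$

Define $Q$ by $dQ/dP_\theta^n=\exp\{s\Lambda_n-\psi_n(s)\}$. Under $Q$, the mean and variance of $\Lambda_n$ are $\psi_n'(s)$ and $\psi_n''(s)$. With $z=2\{K(1+\rho^2)\}^{1/2}$, the event $F=\{|\Lambda_n-\psi_n'(s)|\le z\}$ therefore has $Q(F)\ge3/4$. On $F$, the first-order conditions give

$$dQ/dP^n_\theta\le e^{J+z},\qquad dQ/dP^n_{\theta'}=e^{-(1-s)\Lambda_n-\psi_n(s)}\le e^{J-A+B+z}.$$

Hence $3/4\le Q(F\cap E)+Q(F\cap E^c)\le e^{J+z-A}/2$, and so $J\ge A-z$. Replacing $\psi_n$ by $n\psi$ changes the maximum by at most $K$. □

LEMMA 3. *For $\eta\in(0,1/2)$ and all $t\ge0$,*

$$P^n_\theta(\Lambda_n\ge t)\le C\exp\{-(1-\eta)t-c\rho^2\},\tag{7}$$

$$P^n_\theta\{\Lambda_n\ge-(1-\eta)nD-t\}\le C\exp(t-c\rho^2).\tag{8}$$

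*Proof.* For real $x$ and $s\in[0,1]$, Markov's inequality gives

$$P^n_\theta(\Lambda_n\ge x)\le\exp\{-sx+n\psi(s)+K\}.\tag{9}$$

For (7), take $s=1-\eta$ and note that $\psi(1-\eta)\le2\eta\psi(1/2)\le-2\eta d^2/K$ by convexity. For (8), take $s=2\eta/K^2$. By (2), the exponent in (9) is then at most

$$t-s\eta nD+K\rho^2s^2/2+K\le t-2\eta^2\rho^2/K^3+K.\qquad\square$$

LEMMA 4. *Assume Conditions 2 and 3, and let $\mathcal G$ be the grid in (3). Let $u\in\mathcal G$ lie in the same cell as $\theta$, and write $\rho_v^2=Nd(u,v)^2$. Then $Nd(\theta,u)^2\le1$. For every event $E$ and every $b>0$,*

$$P_\theta^N(E)\le C\,P_u^N(E)^{1-1/p},\qquad\sum_{v\in\mathcal G}\exp(-b\rho_v^2)\le C_b.\tag{10}$$

*Proof.* Each cell lies within $h=(4K_pN)^{-1/2}$ of its centre, so $Nd(\theta,u)^2\le1/K_p$. Hölder's inequality and Condition 2 give the first bound in (10). The centres are $h$-separated, and each grid point is within $h$ of its own centre. Iterating Condition 3 shows that at most $C(1+x)^{\log_2K_0}$ grid points have $\rho_v\le x$. This gives the second bound. □

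LEMMA 5. *Assume Conditions 1–3 and let $\gamma>0$.*

(i) *If (4) holds, the minimax risk is $O(n^{-\gamma})$.*

(ii) *If $S\subset\Theta$ and $\sup_{\theta\in S}R_n(\theta,T_n)=O(n^{-\gamma})$ for some $(T_n)$, then $L\le C_Sd^{2\gamma}$ on $S\times S$ for some finite $C_S$.*

*Proof.* (i) Use (3) with $N=n$ and constant $r$, and let $u$ be as in Lemma 4. The event $\widehat\theta=v$ implies $\Lambda_n(u,v)\ge0$, so $P_\theta^n(\widehat\theta=v)\le Ce^{-c\rho_v^2}$ by (7) and (10). Since $L(\theta,v)\le Cn^{-\gamma}(1+\rho_v)^{2\gamma}$, summation over $v$ proves the claim.

(ii) For small positive $d$, apply (5) with $n=\lfloor d^{-2}\rfloor$. For $d=0$, let $n\to\infty$ in (5). This proves the inequality for all pairs in $S$ with $d\le d_0$, for some $d_0>0$. As $S$ is totally bounded, it follows that $L$ is bounded on $S\times S$, which deals with $d>d_0$. □

### Proof of Theorem 1

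*Proof.* Fix $\theta$, and let $u$ be the grid point in its cell. Then $r(u)\le2r(\theta)$. Pairwise attainability and (5) give $L(\theta,u)\le Cr(\theta)$. It therefore suffices to prove that $E_\theta L(u,\widehat\theta)\le Cr(u)$.

Take $v\in\mathcal G$ with $L=L(u,v)>8r(u)$. Below, $\psi$, $D$ and $\Lambda_N$ refer to the pair $(u,v)$, and $\rho_v^2=Nd(u,v)^2\ge nd(u,v)^2$. Put

$$A=\log\frac{L}{8r(u)}>0,\qquad B=\log\frac{L}{8r(v)}.$$

Let $T$ attain $r$ on $\{u,v\}$ from $n$ observations, and let $E=\{\operatorname{dist}(T,\tau_u)\ge L/2\}$. By Markov's inequality,

$$P_u^n(E)\le e^{-A}/4,\qquad P_v^n(E^c)\le e^{-B}/4.$$

The event $\widehat\theta=v$ implies $\Lambda_N\ge\lambda(A-B)$. We bound $\pi=P^N_u\{\Lambda_N\ge\lambda(A-B)\}$ in two ways.

First, $N\psi\le\lambda n\psi$ on $[0,1]$. Hence (9) and Lemma 2 yield

$$\pi\le\exp\Big[K-\lambda\max_{0\le s\le1}\{s(A-B)-n\psi(s)\}\Big]\le\exp\{-\lambda A+C(1+\rho_v)\}.\tag{11}$$

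Second, $P_u^n(E^c)\ge3/4$, so Lemma 1 gives $B\le nD+C(1+\rho_v)$. Define $\eta\in(0,1/4]$ by $1-\eta=\lambda/(1+\epsilon)$. As $A>0$, we have $\lambda(A-B)\ge-(1-\eta)ND-C(1+\rho_v)$. Thus (8) yields

$$\pi\le\exp\{C(1+\rho_v)-c\rho_v^2\}.\tag{12}$$

Our choice of $p$ gives $1-1/p=1/\lambda+1/p$. Using (10), then (11) for the factor $\pi^{1/\lambda}$ and (12) for the factor $\pi^{1/p}$, we obtain

$$P^N_\theta(\widehat\theta=v)\le C\pi^{1/\lambda}\pi^{1/p}\le C\exp\{-A+C(1+\rho_v)-c\rho_v^2/p\}\le C\,\frac{r(u)}{L(u,v)}\,e^{-c'\rho_v^2}$$

for some $c'>0$. Consequently,

$$E_\theta L(u,\widehat\theta)\le8r(u)+Cr(u)\sum_{v\in\mathcal G}e^{-c'\rho_v^2}\le Cr(u).\qquad\square$$

### Proof of Theorem 2

*Proof.* Choose $b$ so large that $\exp\{K-b/(4K)\}\le1/(4M)$. Since Condition 3 fails, for every $k\ge2$ there is a ball, of radius $t$ say, containing points $\theta_1,\dots,\theta_k$ more than $t/2$ apart. Here $t$ is at most twice the diameter of $\Theta$. Put $n=\lceil b/t^2\rceil$ and $N=Mn$. Let $r=1/(4M)$ at these $k$ points and $r=1$ elsewhere.

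Between any two of the points, the likelihood ratio test has both error probabilities at most $\exp\{\psi_n(1/2)\}\le1/(4M)$. If one member of a pair has $r=1$, we can report the value of the estimand at the other member. Hence $r$ is pairwise attainable for every $\{0,1\}$-valued estimand.

Let $Z_i=dP^N_{\theta_i}/dP^N_{\theta_1}$. The quantities $Nd(\theta_i,\theta_1)^2\le4M(b+t^2)$ are bounded independently of $k$. By (6), there is $x$, also independent of $k$, such that $P_{\theta_i}^N(Z_i>x)\le1/8$ for all $i$. For independent uniform signs $\xi_i$, truncation of $Z_i$ at $x$ gives

$$E_\xi E_{\theta_1}\Big|\frac1k\sum_{i=1}^k\xi_iZ_i\Big|\le\frac18+\frac{x}{k^{1/2}}\le\frac14$$

once $k$ is large. Fix signs for which the inner expectation is at most $1/4$. Set $\tau_{\theta_i}=(1+\xi_i)/2$, and $\tau_\theta=0$ elsewhere. Every $\{0,1\}$-valued estimator then satisfies

$$\frac1k\sum_{i=1}^kR_N(\theta_i,T)=\frac12-\frac12E_{\theta_1}\Big\{(2T-1)\frac1k\sum_{i=1}^k\xi_iZ_i\Big\}\ge\frac38,$$

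whereas $Mr(\theta_i)=1/4$. □

### Proof of Proposition 1

*Proof.* The likelihood ratio test between the origin and a unit vector has both error probabilities equal to $r$, so $r$ is pairwise attainable.

Let $Z$ be $n^{1/2}$ times the sample mean. The uniform mixture over the unit circle has likelihood ratio $e^{-n/2}I_0(n^{1/2}\|Z\|)$ against $\theta=0$. The Bessel function $I_0$ is increasing, and $I_0(x)\ge cx^{-1/2}e^x$ for $x\ge1$. For a suitable $C$ and large $n$, this ratio is therefore at least one when

$$\|Z\|\ge z_n=n^{1/2}/2+n^{-1/2}(\tfrac12\log n+C).$$

The risk at the origin plus the average risk on the circle is thus at least $P_0(\|Z\|\ge z_n)=\exp(-z_n^2/2)\ge cn^{-1/4}e^{-n/8}$. Finally, $r\le Cn^{-1/2}e^{-n/8}$. □

### Proof of Theorem 3

*Proof.* Write $w(t)=t^\gamma\{\log(1/t)\}^{\beta-\gamma}$. The proof has five steps.

*Step 1: necessity of the covering.* If $(T_n)\in\mathcal S_a$, the sets

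$$S_j=\{\theta:R_n(\theta,T_n)\le jn^{-a}\text{ for all }n\ge j\}$$

cover $\Theta_0$. Lemma 5(ii), with $a$ in place of $\gamma$, gives $L\le C_jd^{2a}$ on $S_j\times S_j$.

*Step 2: construction.* Suppose that a covering exists, and take any $\beta\in[0,\gamma]$ with $H_\beta<\infty$. The choice $\beta=\gamma$ is always available. By (4), $L$ is continuous with respect to $d$, so we may assume that each $S_j$ is $d$-closed. For $\theta\in\Theta_0$, let $j(\theta)$ be the first index with $\theta\in S_j$.

Fix $\eta\in(0,1/2)$, and put

$$\lambda=1+\eta,\qquad t_n=\lambda(a-\gamma)\log n,\qquad z_n=\lambda t_n/n.$$

For large $n$, define

$$F_n=\big\{\theta\in\Theta_0:\ \omega_\theta(z_n)\le(H_\beta+\eta)w(z_n),\ \ d(\theta,S_i)>n^{-1/4}\text{ for all }i<j(\theta)\big\}.$$

Each $\theta\in\Theta_0$ belongs to $F_n$ for all large $n$. Also, two points of $F_n$ within $n^{-1/4}$ of each other have the same index $j$.

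Let $\widehat\theta$ be the estimator (3) with $N=n$, taking $r=n^{-a}$ on $F_n$ and $r=n^{-\gamma}$ elsewhere. Once $n^{a-\gamma}>2$, each cell that meets $F_n$ has its grid point in $F_n$. For $u,v\in\mathcal G$, the event $\widehat\theta=v$ implies

$$\Lambda_n(u,v)\ge t_n\big(\mathbf 1_{\{u\in F_n\}}-\mathbf 1_{\{v\in F_n\}}\big).\tag{13}$$

In the next two steps, $u$ is the grid point in the cell of the true value $\theta$, and $\rho_v^2=nd(u,v)^2$.

*Step 3: the pointwise rate.* Fix $\theta\in\Theta_0$, write $j=j(\theta)$, and let $n$ be so large that $\theta\in F_n$. Then $u\in F_n\cap S_j$, and $L(\theta,u)\le C_jn^{-a}$.

If $v\in F_n$, then (13), (7) and (10) give $P_\theta^n(\widehat\theta=v)\le Ce^{-c\rho_v^2}$. Those $v\in F_n$ with $d(u,v)\le n^{-1/4}$ lie in $S_j$, so $L(u,v)\le C_jn^{-a}\rho_v^{2a}$. They contribute $O(n^{-a})$ to $E_\theta L(u,\widehat\theta)$. The other $v\in F_n$ have $\rho_v^2>n^{1/2}$. As $L$ is bounded, they contribute at most $C\exp(-cn^{1/2})$.

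If $v\notin F_n$, then (13) requires $\Lambda_n(u,v)\ge t_n$. Apply (7) with $\eta'=(\lambda-1)/(\lambda+1)$ in place of $\eta$. Since $(1-1/p)(1-\eta')\lambda=1$, (10) gives

$$P_\theta^n(\widehat\theta=v)\le Cn^{-(a-\gamma)}e^{-c\rho_v^2}.$$

By (4), $L(u,v)\le Cn^{-\gamma}\rho_v^{2\gamma}$, so these points also contribute $O(n^{-a})$. Thus $(\tau_{\widehat\theta})\in\mathcal S_a$, which completes the proof of (i).

*Step 4: the upper bound on the maximal risk.* Let $\theta\in\Theta$ be arbitrary. Then $L(\theta,u)\le Cn^{-\gamma}$. If $v\in F_n$ and $D(u\|v)\le z_n$, then

$$L(u,v)\le\omega_v(z_n)\le(H_\beta+\eta)w(z_n).$$

For every other $v$, the right-hand side of (13) is at least $-nD(u\|v)/\lambda$. Hence $P_\theta^n(\widehat\theta=v)\le Ce^{-c\rho_v^2}$ by (8) and (10). Summing over these $v$ with the help of (4), we find

$$\sup_{\theta\in\Theta}R_n(\theta,\widehat\theta)\le(H_\beta+\eta)w(z_n)+Cn^{-\gamma}.$$

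Now $w(z_n)\sim\lambda^{2\gamma}(a-\gamma)^\gamma n^{-\gamma}(\log n)^\beta$. For $\beta>0$, letting $n\to\infty$ and then $\eta\to0$ gives $V_\beta\le(a-\gamma)^\gamma H_\beta$. For $\beta=0$, we obtain $V_0<\infty$ whenever $H_0<\infty$.

*Step 5: the lower bound.* Let $\beta\in[0,\gamma]$, $(T_n)\in\mathcal S_a$ and $\eta\in(0,1)$. We may assume $H_\beta>0$, and take $0<h<H_\beta$. There exist $\theta\in\Theta_0$, numbers $s_k\to0+$ and points $\theta_k$ such that

$$D(\theta_k\|\theta)\le s_k,\qquad L_k=L(\theta_k,\theta)\ge h\,w(s_k).$$

Let $n=n_k=\lfloor(1-\eta)(a-\gamma)s_k^{-1}\log(1/s_k)\rfloor$, so that $ns_k\sim(1-\eta)(a-\gamma)\log n$. For the event $E=\{\operatorname{dist}(T_n,\tau_\theta)>\eta L_k\}$, Markov's inequality gives

$$P_\theta^n(E)\le n^{-(a-\gamma)+o(1)}.$$

If $P^n_{\theta_k}(E)\ge\eta$, then Lemma 1, in which $\rho^2=O(\log n)$, gives $P^n_\theta(E)\ge n^{-(1-\eta)(a-\gamma)+o(1)}$. These bounds are incompatible for large $k$. Hence $P^n_{\theta_k}(E)<\eta$ eventually, and

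$$R_n(\theta_k,T_n)\ge(1-\eta)^2L_k\ge\{1+o(1)\}(1-\eta)^{2+\gamma}h\,(a-\gamma)^\gamma n^{-\gamma}(\log n)^\beta.$$

Letting $\eta\to0$ and $h\uparrow H_\beta$ gives $V_\beta\ge(a-\gamma)^\gamma H_\beta$. This includes the cases $\beta=0$ and $H_\beta=\infty$. □

### Proof of Theorem 4

We use the following standard facts; see Bochnak et al. (1998).

- Sets defined from semialgebraic sets by first-order formulas are semialgebraic.
- A semialgebraic set is a finite union of locally compact semialgebraic sets.
- A non-empty semialgebraic set $S$ satisfies $\dim(\bar S\setminus S)<\dim S$.
- A non-negative semialgebraic function on $(0,1)$ either vanishes near zero or is asymptotic to $ct^b$ as $t\to0+$, with $c>0$ and $b$ rational.

*Proof.* Let $\Omega(t)=\sup\{L(\theta,\theta'):d(\theta,\theta')^2\le t\}$. This function is semialgebraic, and it tends to zero with $t$ by compactness. If $\Omega(t)=O(t^{1/2})$, the minimax risk is $O(n^{-1/2})$ by Lemma 5. Otherwise $\Omega(t)\sim ct^\gamma$ for a rational $\gamma\in(0,1/2)$. Then (4) holds, and the minimax risk lies between $c\,\Omega(1/n)$ and $Cn^{-\gamma}$ by (5) and Lemma 5.

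Next we verify the covering condition for $a=1/2$. Let $\Theta'$ consist of the lexicographically smallest point of each class $\{\theta':d(\theta,\theta')=0\}$. It is semialgebraic, and $d$ is a metric on it. Neither $d$ nor $L$ changes when a point is replaced by its representative. It therefore suffices to prove the following claim:

*Every semialgebraic $S\subset\Theta'$ is a countable union of sets on each of which $\|\theta-\theta'\|$ is bounded by a multiple of $d(\theta,\theta')$.*

We argue by induction on $\dim S$. Finite sets are trivial, and we may assume that $S$ is locally compact. Let $h$ be a coordinate function or its negative. Let $S_h$ be the set of $\theta\in S$ for which there is $A<\infty$ such that

$$h(\theta')-h(\theta)\ge-A\,d(\theta,\theta')$$

for all $\theta'\in S$ in some Euclidean neighbourhood of $\theta$. This set is semialgebraic.

We show that $S_h$ is dense in $S$ by a perturbed minimisation in the manner of Ekeland (1974). Given $\theta_0\in S$, take a closed Euclidean ball $U$ centred at $\theta_0$, so small that $U\cap S$ is compact. On $\partial U\cap S$, the function $d(\cdot,\theta_0)$ is bounded away from zero. For large $A$, a minimiser $\theta$ of $h+A\,d(\cdot,\theta_0)$ over $U\cap S$ therefore lies in the interior of $U$. For all $\theta'\in U\cap S$,

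$$h(\theta')-h(\theta)\ge A\{d(\theta,\theta_0)-d(\theta',\theta_0)\}\ge-A\,d(\theta,\theta').$$

Thus $\theta\in S_h$, and density follows because $U$ can be arbitrarily small.

Consequently $S\setminus S_h\subset\bar S_h\setminus S_h$ has smaller dimension than $S$, and is covered by the induction hypothesis. The remaining points belong to $S_h$ for every one of the finitely many choices of $h$. They therefore lie in the union over integers $j\ge1$ of the sets

$$\big\{\theta\in S:\ \|\theta-\theta'\|\le j\,d(\theta,\theta')\text{ for all }\theta'\in S\text{ with }\|\theta-\theta'\|<1/j\big\}.$$

Cutting the $j$th set into finitely many pieces of Euclidean diameter less than $1/j$ proves the claim. So Theorem 3 applies.

Finally, for each $\theta$, the function $\Omega_\theta(t)=\sup\{L(\theta',\theta):d(\theta',\theta)^2\le t\}$ is semialgebraic and is at most $\Omega(t)$. By (2),

$$\Omega_\theta(2t/K)\le\omega_\theta(t)\le\Omega_\theta(Kt/2).$$

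Hence $\omega_\theta(t)$ is either of exact order $t^\gamma$ or $O(t^{\gamma'})$ for some $\gamma'>\gamma$. If the second alternative holds for every $\theta$, then $H_0=H_\gamma=0$, and Theorem 3 gives (a). Otherwise $H_\gamma>0$, and it gives (b). □

### Proof of Corollary 2

*Proof.* Let $d$ be the $L_2[0,1]$ distance between $f_\theta$ and $f_{\theta'}$. For real $s$,

$$\psi_n(s)=-\frac{s(1-s)}{2\sigma^2}\sum_{i=1}^n(f_\theta-f_{\theta'})^2\{i/(n+1)\}.$$

The functions $(f_\theta-f_{\theta'})^2$ are uniformly bounded and have uniformly bounded variation. The sum is therefore $nd^2+O(1)$, uniformly over pairs. Conditions 1 and 2 follow, with $D=d^2/(2\sigma^2)$. The parameter space is compact and semialgebraic, and $d^2$ is continuous and piecewise polynomial. Since no $g_j$ vanishes identically, $d=0$ only if $\theta=\theta'$.

By compactness, there is $d_0>0$ such that $d\le d_0$ implies $\Delta_j=|\tau_j-\tau_j'|\le\delta/4$ for all $j$. In that case $f_\theta-f_{\theta'}=q_j-q_j'$ on an interval of length at least $\delta/2$, so $\|q_j-q_j'\|_\infty\le Cd$. On the interval $I_j$ between $\tau_j$ and $\tau_j'$, we have $f_\theta-f_{\theta'}=\pm g_j+O(d)$. Together with rescaling and the equivalence of norms on polynomials, this gives

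$$c\sum_{l=0}^mc_{jl}^2\Delta_j^{2l+1}\le\int_{I_j}g_j^2\le(1+C\Delta_j^{1/2})^2d^2.\tag{14}$$

Thus (4) holds with $\gamma=1/(2m+1)$.

To verify Condition 3, take $\theta'$ and $\theta''$ within distance $t\le d_0$ of $\theta$, and put $\Gamma_j(x)=\int_{\tau_j}^xg_j^2$. Moving first the break-points and then the polynomials shows that

$$d(\theta',\theta'')\le\max_j\|q_j'-q_j''\|_\infty+\sum_{j=1}^k\big\{|\Gamma_j(\tau_j')-\Gamma_j(\tau_j'')|^{1/2}+Ct|\tau_j'-\tau_j''|^{1/2}\big\}.$$

The vector with components $(q_j'-q_j)/t$, $\Gamma_j(\tau_j')/t^2$ and $\tau_j'$ lies in a fixed bounded subset of a finite-dimensional space, by (14) and the bound preceding it. Dividing that subset into sufficiently small pieces covers the ball by a bounded number of sets of $d$-diameter at most $t/2$. Radii above $d_0$ are handled by compactness. Hence Theorem 4 applies.

It remains to compute $H_\gamma$. Fix $\theta$ and let $d(\theta,\theta')\to0$. If $c_{jl}\ne0$ for some $l<m$, then (14) gives $\Delta_j=o(D^\gamma)$. Otherwise $g_j=c_{jm}(x-\tau_j)^m$ with $|c_{jm}|\ge\delta$, and (14) gives

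$$\frac{\delta^2\Delta_j^{2m+1}}{2m+1}\le\{1+o(1)\}\,2\sigma^2D.$$

For equality, take equally spaced break-points, with $q_j=0$ for even $j$ and $q_j=\delta(x-\tau_1)^m$ for odd $j$. Then move the first break-point slightly while keeping all polynomials fixed. The resulting parameter remains in $\Theta$, because the leading coefficients of the $g_j$ are unchanged. Therefore

$$H_\gamma=\{2(2m+1)\sigma^2/\delta^2\}^\gamma>0.$$

In particular, $\gamma$ is the minimax exponent. Multiplication by $(1/2-\gamma)^\gamma$ gives the stated value of $V_\gamma$. □

### Proof of Corollary 3

*Proof.* Parametrise $G$ by its weights and atoms. Then $W_1$ is semialgebraic and Lipschitz in the parameters. Following Wu & Yang (2020), we compare mixing distributions through their moments and polynomial interpolation. Let $d$ be the Euclidean distance between the vectors of the first $2k-1$ moments. It is continuous and semialgebraic, and satisfies Condition 3.

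Newton interpolation at the at most $2k$ atoms of $G$ and $G'$ shows that every smooth function $h$ satisfies

$$\Big|\int h\,d(G-G')\Big|\le Cd\max_{0\le j\le2k-1}\ \sup_{[-M,M]}|h^{(j)}|.\tag{15}$$

Let $\phi$ be the standard normal density and $f_G$ the mixture density. We have $ce^{-M|x|}\le f_G(x)/\phi(x)\le e^{M|x|}$. Applying (15) to $h(\mu)=\phi(x-\mu)$ shows that $y=f_{G'}/f_G$ satisfies

$$\max\{|y(x)-1|,\ |1/y(x)-1|\}\le Cd\,e^{C|x|}.$$

The same bound therefore holds for $|\log y|$. For $s\in[0,1]$, the normalised densities proportional to $f_G^{1-s}f_{G'}^s$ are at most $Ce^{M|x|}\phi(x)$, so $\psi''(s)\le Cd^2$. Similarly,

$$\psi_1(p)\le E_G\{y^p-1-p(y-1)\}\le C_pd^2.$$

The moments of $G$ are the expectations of the Hermite polynomials under $f_G$. By the Cauchy–Schwarz inequality,

$$d^2\le C\int(f_G^{1/2}-f_{G'}^{1/2})^2\le-2C\psi(1/2).$$

This verifies Conditions 1 and 2.

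Finally, we show that $W_1(G,G')\le C_Gd^{1/2}$ for fixed $G$, a form of the inequality of J. Chen (1995) as corrected by Heinrich & Kahn (2018). Let $\mu_1,\dots,\mu_l$ be the distinct support points of $G$, and let $e(\mu)=\min_i|\mu-\mu_i|$. Applying (15) to $\prod_i(\mu-\mu_i)^2$ gives $\int e^2\,dG'\le C_Gd$.

Let $h$ be 1-Lipschitz with $h(0)=0$, and let $q$ be the polynomial of degree less than $l$ that agrees with $h$ at $\mu_1,\dots,\mu_l$. Its coefficients are bounded by $C_G$, and $|h-q|\le C_Ge$ on $[-M,M]$. Hence

$$\Big|\int h\,d(G-G')\Big|\le C_Gd+C_G\int e\,dG'\le C_Gd^{1/2}.$$

Taking the supremum over $h$ proves the inequality. In particular, $L=0$ when $d=0$, so Theorem 4 applies. Also $\omega_G(t)=O(t^{1/4})$ for every $G$. The minimax exponent is $\gamma=1/(4k-2)<1/4$, and therefore $H_\gamma=0$. □
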